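# The number of facet cuts in reverse convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a region in $n\ge2$ variables defined by $m$ linear inequalities, nonnegativity included, and $p\ge1$ reverse convex constraints. Sen and Sherali showed that its closed convex hull is a polyhedron. We determine how large this polyhedron can be, assuming neither differentiability nor boundedness. Put $N=m+p$, $d=\lfloor n/2\rfloor$ and $\Phi=N^dp^{\,n-d-1}$. For fixed $n$ and $0\le k\le n-1$, the maximum number of $k$-dimensional faces has exact order $\Phi^{\min\{k+1,d\}}$. In particular, a single reverse convex constraint can create on the order of $m^{d^2}$ facets. When $n$ varies and $N\ge n+4$, the maximum number of facets is $\binom Nn^{\Theta(n)}$, with absolute constants in the exponent. Thus $N$ constraints can produce $2^{\Theta(N^2)}$ facets, although they produce at most $2^N$ vertices.

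*Key words:* Reverse convex programs, facet inequalities, disjunctive programming, upper bound theorem, deformed products.

## 1. Introduction

This paper concerns the number of cutting planes needed to convexify a reverse convex program. A constraint $g(x)\le0$ is called reverse convex if $g$ is concave. Ueing (1972) approached programs with such constraints through convex subproblems indexed by subsets of the constraints. Hillestad and Jacobsen (1980a) proved that a compact feasible region with differentiable constraints has a polytope as its convex hull. For one reverse convex constraint, they located the vertices of the hull on the edges of the linear relaxation (Hillestad and Jacobsen (1980b)). Sen and Sherali (1987, Theorem 3.1) extended polyhedrality to nondifferentiable constraints and unbounded regions, and went on to study the generation of facet cuts.

Later work includes the intersection disjunctions of Towle and Luedtke (2022) and the integer programming results of Hildebrand and Göß (2024). Facets of special linear disjunctions have been characterized by Sen and Sherali (1986) and by Kim, Tawarmalani and Richard (2019), and counted by Qu and Lee (2026). In geometry, Lawrence and Morris (2009) and Keller and Perles (2025) bound the number of isolated points left uncovered by finitely many convex sets. Keller and Perles (2026) settle the covering problem for planar point sets in convex position. We know of no published determination of the number of facets for general reverse convex programs.

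We study the problem

$$\text{RCP}\qquad \operatorname{Min}\{cx: x\in S\},\qquad S=\{x\in P: g_i(x)\le0,\ i=1,\dots,p\}. \tag{1.1}$$

Here $n\ge2$, $p\ge1$, each $g_i:R^n\to R$ is concave, and $P\subseteq R^n$ is defined by $m\ge n$ linear inequalities that include $x\ge0$. Throughout,

$$Q=\operatorname{clconv}(S),\qquad N=m+p,\qquad d=\lfloor n/2\rfloor,\qquad \Phi=N^dp^{\,n-d-1}.$$

Let $f_k(Q)$ be the number of $k$-dimensional faces of $Q$, and let $F_k(n,m,p)$ be its maximum over all sets (1.1). A subscript in $O_n$, $\Omega_n$ or $\Theta_n$ means that the implied constants depend only on $n$.

The proof of Sen and Sherali bounds the number of vertices by $2^N$ and does not count facets. Our first main result, Theorem 4.1, is that

$$F_k(n,m,p)=\Theta_n\big(\Phi^{\min\{k+1,d\}}\big),\qquad 0\le k\le n-1, \tag{1.2}$$

uniformly in $m$ and $p$. The second, Theorem 4.2, allows the dimension to grow:

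$$\log F_{n-1}(n,m,p)=\Theta\Big(n\log\binom Nn\Big)\qquad\text{for }N\ge n+4. \tag{1.3}$$

For $p=1$, the upper bound in (1.2) already follows from the edge property above and the upper bound theorem for polytopes. In that case our contribution is the matching lower bound.

It is instructive to compare (1.3) with zero-one programming. Every subset of $\{0,1\}^n$ has the form (1.1) with $m=2n$ and $p=1$. Its hull has $O((n-2)!)$ facets (Fleiner, Kaibel and Rote (2000)), and Castillo and Ferroni (2026) give examples with almost factorially many. By (1.3), general reverse convex programs with the same $m$ and $p$ reach $2^{\Theta(n^2)}$ facets.

Section 2 gives two devices for modelling large disjunctions with few reverse convex constraints. Section 3 proves the upper bounds, and Section 4 constructs regions that attain them. Section 5 draws a consequence for disjunctive characterizations and gives illustrations.

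## 2. The role of facial disjunctions

An *open polyhedron* is a set $C=\{x:\ell_t(x)>0\text{ for all }t\}$ given by finitely many affine functions. The requirement $x\notin C$ is the single piecewise linear reverse convex constraint $\min_t\ell_t(x)\le0$.

**Remark 2.1.** Suppose a subset of an $n$-dimensional affine space is described by $p'$ reverse convex constraints and by $m'$ linear inequalities that define a polyhedron with a vertex. If $p'\le p$ and $m'+p'\le m+p$, then the set is affinely equivalent to one of the form (1.1). To see this, take the slacks of $n$ independent inequalities as coordinates, regard surplus linear inequalities as reverse convex constraints, and add trivial constraints as needed.

The first device builds on the use of minima of affine functions in Proposition 2.1 of Sen and Sherali (1987). It shows that disjoint faces can share their reverse convex constraints.

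**Proposition 2.1.** *Let $X_1,\dots,X_r$ be pairwise disjoint nonempty faces of a polytope $P$. Let $S_a=X_a\setminus\bigcup_{i=1}^qC_{ai}$, where $q\ge0$ and the $C_{ai}$ are open polyhedra. Then there are open polyhedra $C_0,\dots,C_q$ with*

$$S_1\cup\dots\cup S_r=P\setminus(C_0\cup\dots\cup C_q).$$

**Proof.** Choose an affine function $h_a$ that vanishes on $X_a$ and is positive on $P\setminus X_a$. With $C_0=\{x:h_a(x)>0\text{ for all }a\}$, we have $P\setminus C_0=\bigcup_aX_a$.

For $i\ge1$, define $C_i$ by the inequalities $\ell+Lh_a>0$, where $a=1,\dots,r$ and $\ell$ runs over the functions defining $C_{ai}$. On $X_b$, the inequalities with $a=b$ are those of $C_{bi}$. The others hold throughout $X_b$ when $L$ is large, since $h_a$ has a positive minimum there. Hence $C_i\cap X_b=C_{bi}\cap X_b$. □

A grid is the complement of a small number of open slabs, as in the examples of Lawrence and Morris (2009). The second device bends the grid slightly, so that one further coordinate can be prescribed arbitrarily at each grid point.

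**Lemma 2.1.** *For all $k,q\ge1$ there is a set $G\subset R^k$ of $q^k$ points with the following property. For every $\eta:G\to R$, the complement in $R^{k+1}$ of the graph of $\eta$ is a union of at most $4kq$ open polyhedra. Every invertible affine image of $G$ has the same property.*

**Proof.** Let $G$ consist of the points $(e^{\varepsilon i_1},\dots,e^{\varepsilon i_k})$ with $i_j\in\{1,\dots,q\}$. The complement of $G\times R$ is a union of $k(q+1)$ open slabs and halfspaces.

Let $G_\nu$ be the part of $G$ with $\sum_ji_j=\nu$. At most $kq$ parts are nonempty. For small $\varepsilon>0$, the slab

$$H_\nu=\Big\{y:\Big|\sum_jy_j-k-\varepsilon\nu\Big|<\varepsilon/2\Big\}$$

meets $G$ exactly in $G_\nu$. For $x\in G_\nu$, put $h_x(y)=\sum_jy_j/x_j-k$. If $y\in G_\nu$, the ratios $y_j/x_j$ have product one. By the arithmetic-geometric mean inequality, $h_x(y)>0$ unless $y=x$.

Choose $L$ with $Lh_x(y)\ge|\eta(x)-\eta(y)|$ for all $x,y\in G_\nu$, and set

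$$U_\nu^\pm=\{(y,z):y\in H_\nu,\ \pm(z-\eta(x))+Lh_x(y)>0\text{ for all }x\in G_\nu\}.$$

This open polyhedron meets $G\times R$ exactly in the points with $y\in G_\nu$ and $\pm(z-\eta(y))>0$. The sets $U_\nu^\pm$ therefore complete the required cover, which has at most $k(q+1)+2kq\le4kq$ members. Affine invariance is clear. □

## 3. Upper bounds under nondifferentiability

Write $C_i=\{x:g_i(x)>0\}$, so that $S=P\setminus\bigcup_iC_i$. This section uses only that the $C_i$ are open and convex. We rely on two classical results.

* *Helly's theorem.* A finite family of convex sets in $R^k$ with empty intersection has a subfamily of at most $k+1$ members with empty intersection.
* *The upper bound theorem* (McMullen (1970)). A polytope of dimension at most $n$ with at most $V$ vertices, or with at most $V$ facets, has $O_n(V^d)$ faces.

For $v\in S$, let $I(v)=\{i:v\in\operatorname{cl}C_i\}$. For a face $X$ of $P$, possibly $P$ itself, and an index set $I$, let

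$$Z(X,I)=Q\cap X\cap\bigcap_{i\in I}\operatorname{cl}C_i .$$

The first lemma is a form of the line extension argument of Hillestad and Jacobsen (1980a) and Sen and Sherali (1987).

**Lemma 3.1.** *Let $P$ be any polyhedron, possibly $R^n$, and let $S$ be nonempty and compact. If an extreme point $v$ of $Q$ lies in the relative interior of the face $X$ of $P$, then $Z(X,I(v))=\{v\}$. Consequently $Q$ is a polytope.*

**Proof.** By compactness, $Q=\operatorname{conv}(S)$ and $v\in S$. Suppose $w\in Z(X,I(v))$ with $w\ne v$, and put $z=v+\varepsilon(v-w)$. For small $\varepsilon>0$, we have $z\in X$ and $z\notin C_i$ for $i\notin I(v)$. For $i\in I(v)$ we also have $z\notin C_i$, since $z\in C_i$ and $w\in\operatorname{cl}C_i$ would imply $v\in C_i$. Thus $z\in S$, and $v$ lies strictly between two points of $Q$, a contradiction. There are finitely many pairs $(X,I)$, so $Q$ has finitely many extreme points. □

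**Lemma 3.2.** *Let $v$ be a vertex of a polytope $Q$, and let $H$ be a $k$-dimensional affine subspace through $v$. Suppose finitely many convex sets $K_i$ satisfy $Q\cap H\cap\bigcap_iK_i=\{v\}$. Then some subfamily of at most $k$ of them satisfies the same equation.*

**Proof.** If $Q\cap H=\{v\}$, take the empty subfamily. Otherwise choose a linear function $u$ with $u(x-v)>0$ on $Q\setminus\{v\}$. The sets

$$D_i=\{(x-v)/u(x-v):x\in Q\cap H\cap K_i,\ x\ne v\}$$

are convex and lie in the $(k-1)$-dimensional affine space $\{y\in H-v:u(y)=1\}$. Every $K_i$ contains $v$. Hence a nonempty subfamily of the $D_i$ has empty intersection exactly when the corresponding $K_i$ satisfy the equation. Apply Helly's theorem. □

**Lemma 3.3.** *If $P$ is bounded and $S\neq\emptyset$, then $f_0(Q)\le\binom Nn$ and*

$$f_0(Q)\le f_0(P)+2\sum_{k=1}^nf_k(P)\sum_{j=0}^{k-1}\binom pj . \tag{3.1}$$

**Proof.** Fix a face $X$ of $P$ of dimension $k\ge1$ and a linear function $c$ that is not constant on $X$. Let $v$ be a vertex of $Q$ in the relative interior of $X$. Apply Lemmas 3.1 and 3.2 with $H=\{x\in\operatorname{aff}X:cx=cv\}$, noting that $Q\cap H\subseteq X$. We obtain a set $I$ with $|I|\le k-1$ such that $Z(X,I)$ meets the hyperplane $cx=cv$ exactly in $v$.

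If $Z(X,I)$ had points on both sides of this hyperplane, the segment joining them would pass through the vertex $v$, which is impossible. So $v$ is the unique minimizer or the unique maximizer of $c$ on $Z(X,I)$. Each pair $(X,I)$ thus accounts for at most two vertices, and (3.1) follows.

For the other bound, regard all $N$ constraints as reverse convex constraints on $R^n$, so that $I(v)\subseteq\{1,\dots,N\}$. For each $i\in I(v)$, some hyperplane through $v$ misses $C_i$. If $|I(v)|<n$, these hyperplanes contain a common line through $v$, and this line lies in $S$ near $v$. Hence $|I(v)|\ge n$ at every vertex. By Lemmas 3.1 and 3.2, some $n$-element set $I\subseteq I(v)$ has $Z(R^n,I)=\{v\}$. Distinct vertices receive distinct sets. □

We now remove the boundedness assumption.

**Theorem 3.1.** *Let $S\neq\emptyset$ be given by* (1.1). *There is an integer $V$, with $V\le\binom{N+1}n$ and $V=O_n(\Phi)$, such that*

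$$Q=\operatorname{conv}\{x^1,\dots,x^r\}+\operatorname{cone}\{y^1,\dots,y^s\},\qquad x^h\in S,\quad r+s\le V. \tag{3.2}$$

*Moreover, $f_k(Q)\le V^{k+1}$ and $f_k(Q)=O_n(V^d)$ for every $k$.*

**Proof.** Let $P_t=P\cap\{x:\sum_jx_j\le t\}$ and $S_t=S\cap P_t$. Let $V$ be the largest number of vertices of $\operatorname{conv}(S_t)$ over all $t$. Lemma 3.3 gives $V\le\binom{N+1}n$.

The polytope $P_t$ is defined by $m+1\le N$ inequalities, and a $k$-face is determined by $n-k$ of them. Together with the upper bound theorem, this gives $f_k(P_t)=O_n(N^{\min\{n-k,d\}})$. The $k$th term of the sum in (3.1) is therefore $O_n(N^{\min\{n-k,d\}}p^{k-1})$. This is $O_n(\Phi)$ when $k\le n-d$, and also when $k>n-d$ because $p\le N$. Since $f_0(P_t)=O_n(N^d)$, we get $V=O_n(\Phi)$.

The map $\psi(x)=x/(1+\sum_jx_j)$ is a homeomorphism of $R^n_+$ onto $\Delta=\{y\ge0:\sum_jy_j<1\}$, and both it and its inverse preserve segments. The sets $\psi(\operatorname{conv}S_t)$ form an increasing, bounded family of polytopes with at most $V$ vertices each. List their vertices as $V$-tuples, with repetitions, and let $t\to\infty$ along a sequence on which the tuples converge. It follows that $\Pi=\operatorname{cl}\psi(\operatorname{conv}S)$ is a polytope with at most $V$ vertices, each a limit of points of $\psi(S)$. Also $\psi(Q)=\Pi\cap\Delta$.

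Let $K$ be the cone generated by the vectors $(y,1-\sum_jy_j)$, where $y$ runs over the vertices of $\Pi$. Then $Q=\{x:(x,1)\in K\}$. The generators with positive last coordinate give the points $x^h$, which lie in $S$ because $S$ is closed. The other generators give the directions in (3.2).

Finally, each $k$-face of $Q$ is the section of a $(k+1)$-face of $K$, so $f_k(Q)\le f_k(\Pi)$. A $k$-face of $\Pi$ is determined by $k+1$ of its vertices, and the upper bound theorem applies to $\Pi$. □

## 4. Feasible regions with many facet cuts

We first treat fixed dimension. The plan is to build about $\Phi$ feasible points that project onto a convex curve in the plane, and then to place $d$ flattened copies of them in independent positions.

Write the points of $R^n$ as $(w,t,z)$, with $w\in R^{n-2}$.

**Definition 4.1.** A finite subset of $R^n$ is a *chain* if its points have distinct $t$-coordinates and, in order of increasing $t$, the slopes $\Delta z/\Delta t$ between consecutive points strictly increase.

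A sufficiently small perturbation of a chain is a chain. The next polyhedron is a deformed product in the spirit of Amenta and Ziegler (1999). Their constructions put many vertices on the boundary of a planar shadow. We need in addition a direction that is annihilated by the projection and strictly relaxes every inequality, since this is what allows several copies to coexist.

**Lemma 4.1.** *For every $q\ge1$ there is a polyhedron $B\subset R^n$, defined by at most $2d(2q+1)+1$ affine inequalities $s\ge0$, that has $q^d$ distinct vertices $v_J$ and $(n-d)$-dimensional faces $Y_J\ni v_J$ with the following properties.*

(i) *The points $v_J$ form a chain.*

(ii) *The faces $Y_J$ are pairwise disjoint, and $Y_J\cap\{|z|\le K\}$ is bounded for every $K$.*

(iii) *If $n\ge3$, then $(t,z)$ maps each $\operatorname{aff}Y_J$ onto $R^2$, and there is $u\in R^{n-2}$ such that every defining function $s$ strictly increases in the direction $(u,0,0)$.*

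**Proof.** Use variables $x_r,y_r$ for $r=1,\dots,d$, with $(t,z)=(x_d,y_d)$, and put $y_0=0$. If $n$ is even, put $x_0=0$. If $n$ is odd, let $x_0$ be one more variable, subject to $-x_0\ge0$. Let $\delta=1/(4q+1)$ and let $\varepsilon>0$ be small. For $1\le r\le d$, $1\le j\le2q+1$ and $a\in\{\frac13,\frac23\}$, impose

$$s_{r,j,a}=\big(y_r-2jx_r+j^2-\varepsilon\delta y_{r-1}\big)+a\big(x_r-j-\varepsilon x_{r-1}\big)\ge0. \tag{4.1}$$

For $J=(j_1,\dots,j_d)\in\{2,4,\dots,2q\}^d$, let $v_J$ be the unique point with $x_0=0$ at which, for every $r$, both brackets in (4.1) vanish for $j=j_r$. As $\varepsilon\to0$, its coordinates $(x_r,y_r)$ tend to $(j_r,j_r^2)$. For $j\ne j_r$ we get

$$s_{r,j,a}(v_J)\to(j_r-j)^2+a(j_r-j)\ge\tfrac13 .$$

So for small $\varepsilon$, the point $v_J$ is a vertex at which exactly $n$ inequalities are tight. The $d$ equations $s_{r,j_r,1/3}=0$ therefore define a face $Y_J$ of dimension $n-d$, and they also define its affine hull.

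(i) Let $\Gamma_r$ be the set of pairs $(x_r,y_r)$ occurring in the points $v_J$, with $\Gamma_0=\{(0,0)\}$. We show by induction that $\Gamma_r$ is a planar chain of $q^r$ points with slopes in $(0,4q+1)$. It consists of one block for each $j=2,4,\dots,2q$, namely the image of $\Gamma_{r-1}$ under

$$(x,y)\mapsto(j+\varepsilon x,\ j^2+2j\varepsilon x+\varepsilon\delta y).$$

This map changes a slope $\sigma$ into $2j+\delta\sigma\in(2j,2j+1)$. As $\varepsilon\to0$, block $j$ shrinks to $(j,j^2)$, and the slope from block $j$ to block $j+2$ tends to $2j+2$. This completes the induction for small $\varepsilon$.

(ii) At a fixed point, $s_{r,j,1/3}$ is a monic quadratic polynomial in $j$. If it vanishes at two even indices $j<j'$, it is negative at $j+1$. Hence the faces are disjoint.

On $Y_J$, the inequalities with $j=j_r\pm1$ and $a=\frac13$ give $|2x_r-2j_r+\frac13|\le1$, so $x_1,\dots,x_d$ are bounded. On $\operatorname{aff}Y_J$,

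$$y_r=(2j_r-\tfrac13)x_r+\tfrac{\varepsilon}{3}x_{r-1}+\varepsilon\delta y_{r-1}+\text{constant}.$$

Thus the $x$-variables are affine coordinates on $\operatorname{aff}Y_J$, and each has a positive coefficient in $z=y_d$. A bound on $|z|$ therefore bounds $x_0$, and with it all coordinates.

(iii) If $n\ge3$, then $x_{d-1}$ is a variable. Its coefficient in $y_d$ is positive, which gives the first assertion. For the second, decrease by one every variable $x_r$ with $r<d$ and leave all other variables fixed. The function $s_{r,j,a}$ gains $2j-a$ if $r<d$, and it gains $a\varepsilon$ if $x_{r-1}$ is a variable. At least one of these cases applies to each $r$. For odd $n$, the function $-x_0$ increases as well. □

When many reverse convex constraints are available, each vertex $v_J$ can be replaced by many points.

**Lemma 4.2.** *Let $n\ge3$ and $q'\ge1$. There are sets $W_J\subset Y_J$, of $(q')^{n-d-1}$ points each, whose union is a chain and such that each $W_J$ is obtained from $\operatorname{aff}Y_J$ by removing at most $2nq'$ open polyhedra.*

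**Proof.** Move each $v_J$ to a nearby point $v'_J$ in the relative interior of $Y_J$, so that the new points still form a chain. There is a strictly convex function $\varphi:R\to R$ with $z=\varphi(t)$ at all of them. To obtain it, subtract a small positive multiple of $t^2$, interpolate piecewise linearly, and add the multiple back.

By Lemma 4.1(iii), $\operatorname{aff}Y_J$ has affine coordinates $(\xi,z)$ with $\xi\in R^{n-d-1}$ and $\xi_1=t$. Take the set of Lemma 2.1 with parameters $n-d-1$ and $q'$. Let $G_J$ be an invertible affine image of it that lies close to $\xi(v'_J)$ and on which $\xi_1$ is injective. Put

$$W_J=\{(\xi,\varphi(\xi_1)):\xi\in G_J\}.$$

If the $G_J$ are close enough to the points $\xi(v_J')$, then $W_J\subset Y_J$ and all $t$-coordinates are distinct. The union is a chain by strict convexity. Lemma 2.1 supplies at most $4(n-d-1)q'\le2nq'$ open polyhedra. □

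The next lemma combines $d$ copies. Its limiting configuration is a version of the classical free sum of polygons, which is the polar of a product of polygons.

**Lemma 4.3.** *Let $W$ be either the chain $\{v_J\}$ of Lemma 4.1 or the chain $\bigcup_JW_J$ of Lemma 4.2, and suppose $M=|W|\ge3$. In an $n$-dimensional affine space there are a polytope $P$, defined by at most $3n^2q$ inequalities, and a finite set $S\subset P$ with*

$$f_k(\operatorname{conv}S)\ge(M-1)^{\min\{k+1,d\}},\qquad0\le k\le n-1 .$$

*The set $S$ is obtained from $P$ by removing one open polyhedron in the first case, and at most $1+2nq'$ in the second.*

**Proof.** *The limiting configuration.* Let $E$ be the space of triples $(\lambda,\tau,z)$ with $\sum_h\lambda_h=1$, $\tau\in R^d$ and $z\in R$. Here $\lambda$ is indexed by $1,\dots,d$ if $n$ is even and by $0,\dots,d$ if $n$ is odd. In both cases $\dim E=n$. For $1\le h\le d$, define

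$$\iota_h(w,t,z)=(e_h,te_h,z)\in E,$$

where $e_h$ denotes a unit vector. For odd $n$, let $o=(e_0,0,0)$. For even $n$, all references to $o$ are to be omitted.

Choose an $n$-simplex $\Sigma\subset E$ that contains every $\iota_h(W)$ in its interior and has $o$ as a vertex. The last condition can be met because the sets $\iota_h(W)$ lie in the hyperplane $\lambda_0=0$, which misses $o$. Let $K$ bound $|z|$ on $\Sigma$. By Lemma 4.1(ii), the set $Y=\bigcup_JY_J\cap\{|z|\le K\}$ is compact, and it contains $W$.

*Placing the copies.* For $x\in E$, let $\rho_h(x)\in R^{n-2}$ list all coordinates other than $\lambda_h,\tau_h,z$. Then $(\rho_h,\tau_h,z)$ is an affine coordinate system on $E$. If $x=o$, or if $x\in\iota_{h'}(Y)$ with $h'\ne h$, the $\lambda$-entries of $\rho_h(x)$ sum to one. So the linear map that multiplies $u$ by the sum of those entries sends every such $\rho_h(x)$ to $u$.

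Let $L_h$ be an invertible linear map close to this one. By compactness and Lemma 4.1(iii), we can arrange that

$$s_w\cdot L_h\rho_h(x)\ge\kappa>0$$

for all these $x$ and all defining functions $s$ of $B$, where $s_w$ is the vector of $w$-coefficients of $s$. For $\theta>0$, define affine isomorphisms $T_h:E\to R^n$ by

$$T_h(x)=\big(\theta^{-1}L_h\rho_h(x),\ \tau_h,\ z\big).$$

As $\theta\to0$, the map $T_h^{-1}$ tends to $\iota_h$ uniformly on $Y$. Hence, for small $\theta$,

$$s(T_hx)>0\quad\text{for every }s,\text{ whenever }x=o\text{ or }x\in T_{h'}^{-1}(Y),\ h'\ne h. \tag{4.2}$$

Indeed, the $w$-part of $s(T_hx)$ is at least $\kappa/(2\theta)$, and the rest is bounded. When $n=2$ there is only one copy, no map $L_h$ is needed, and (4.2) is vacuous.

*The feasible region.* Put

$$P=\Sigma\cap\bigcap_{h=1}^dT_h^{-1}(B),\qquad S=\{o\}\cup\bigcup_{h=1}^dT_h^{-1}(W).$$

The number of inequalities is at most $n+1+d(2d(2q+1)+1)\le3n^2q$. For small $\theta$ we have $S\subset\Sigma$, and then $S\subset P$ by (4.2).

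In the first case, every point of $S$ is a vertex of $P$. Proposition 2.1 then describes $S$ with one open polyhedron.

In the second case, consider the faces $X_{hJ}=P\cap T_h^{-1}(Y_J)$ of $P$. Each lies in $T_h^{-1}(Y)$, and some function $s\circ T_h$ vanishes on it. By Lemma 4.1(ii) and (4.2), these faces and the vertex $o$ are pairwise disjoint. Lemma 4.2 and Proposition 2.1 now describe $S$ with at most $1+2nq'$ open polyhedra.

*Counting faces.* Number the points of $W$ by increasing $t$. Given $(i_1,\dots,i_d)\in\{1,\dots,M-1\}^d$, let $z=\alpha_h+\beta_ht$ be the line through the $(t,z)$-projections of points $i_h$ and $i_h+1$. Consider the affine function

$$z-\sum_{h=1}^d(\alpha_h\lambda_h+\beta_h\tau_h).$$

It vanishes at $o$ and at the two selected points of each $\iota_h(W)$. Since $W$ is a chain, it is positive at all other points of the sets $\iota_h(W)$. The $n$ points at which it vanishes are affinely independent, because their $(\lambda,\tau)$-parts are linearly independent. For small $\theta$, the corresponding $n$ points of $S$ therefore span a facet of $\operatorname{conv}S$, and this facet is a simplex.

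Let $r=\min\{k+1,d\}$. Given $(i_1,\dots,i_r)$, extend it to a $d$-tuple. Choose $k+1$ vertices of the resulting simplex that include point $i_h$ of copy $h$ for every $h\le r$. They span a $k$-face. We recover $i_h$ from this face as the least index that it uses in copy $h$. So these $(M-1)^r$ faces are distinct. □

**Theorem 4.1.** *For every $n\ge2$ there are constants $c_n,c_n'>0$ such that, for all $m\ge n$, $p\ge1$ and $0\le k\le n-1$,*

$$c_n\,\Phi^{\min\{k+1,d\}}\le F_k(n,m,p)\le c_n'\,\Phi^{\min\{k+1,d\}} .$$

*One bounded region with piecewise linear $g_i$ satisfies the lower bound for all $k$ at once. If $N\ge18n^2$, this region can be taken to be finite.*

**Proof.** The upper bound is Theorem 3.1. If $N<18n^2$, then $\Phi$ is bounded in terms of $n$, and an $n$-simplex gives the lower bound.

Otherwise let $q=\lfloor N/(6n^2)\rfloor\ge3$, so that Lemma 4.3 uses at most $N/2$ linear inequalities. If $n\ge3$ and $p\ge8n$, apply its second case with $q'=\lfloor p/(8n)\rfloor$. This uses at most $1+p/4\le p/2$ reverse convex constraints, and $M=q^d(q')^{n-d-1}=\Omega_n(\Phi)$. If $n=2$ or $p<8n$, apply its first case. Then $p^{n-d-1}$ is bounded in terms of $n$, so again $M=q^d=\Omega_n(\Phi)$. In both cases Remark 2.1 puts the region in the form (1.1). □

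We turn to growing dimension. The preceding construction gives each copy its own inequalities, which is too costly when $N$ is comparable to $n$. In the next construction the copies share their inequalities. It uses the familiar fact that the convex envelope of a concave function on a polytope is determined by the values at the vertices (Falk and Hoffman (1976)).

**Lemma 4.4.** *Let $B\subset R^a$, $a\ge1$, be an $a$-dimensional polytope with at most $a+s$ facets and with $M$ vertices. Let $r\ge1$ and $n=a+2r-1$. Then there is a region* (1.1) *with $m\le n+s+2$, $p=1$ and $g_1$ piecewise linear, such that*

$$f_{n-1}(Q)\ge(rM/n)^r .$$

**Proof.** Choose an affine function $\tau:B\to(0,1)$ that is injective on the vertices, and let

$$B'=\Big\{(w,\alpha,\beta)\in B\times R^r_+\times R^r_+:\ \sum_h(\alpha_h+\beta_h)=1,\ \sum_h\beta_h=\tau(w)\Big\}.$$

The two equations are independent, and all inequalities can hold strictly. So $B'$ has dimension $n-1$, and it is defined in its affine hull by at most $n+s+1$ inequalities. For each $h$, the face on which $\alpha_{h'}=\beta_{h'}=0$ for all $h'\ne h$ is an affine copy of $B$. Its vertices are

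$$v(h,w)=\big(w,(1-\tau(w))e_h,\tau(w)e_h\big),\qquad w\text{ a vertex of }B.$$

Assign the height $\eta=\tau(w)^2$ to $v(h,w)$, and the height $\eta=3$ to every other vertex of $B'$.

Given any $r$-tuple $(w_1,\dots,w_r)$ of vertices of $B$, put $\tau_h=\tau(w_h)$ and

$$\ell=\sum_h\big(2\tau_h\beta_h-\tau_h^2(\alpha_h+\beta_h)\big).$$

Then $\ell<2$ on $B'$, and $\eta-\ell=(\tau(w)-\tau_h)^2$ at $v(h,w)$. Thus an affine function equals $\eta$ at the $r$ vertices $v(h,w_h)$ and is smaller than $\eta$ at all other vertices.

This property survives a small perturbation of the heights, because we may correct $\ell$ by small multiples of the functions $\alpha_h+\beta_h$. Perturb the heights, keeping them positive, so that no affine function agrees with $\eta$ at more than $n$ vertices. Any $n+1$ vertices of $B'$ are affinely dependent, so it suffices to avoid finitely many hyperplanes in the space of heights.

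For each vertex $v$ of $B'$, let $\ell_v$ be an affine function that is zero at $v$ and positive elsewhere on $B'$. For large $L$, the concave function $g(x)=\min_v\{\eta(v)+L\ell_v(x)\}$ agrees with $\eta$ at the vertices. Let

$$S=\{(x,z):x\in B',\ z\ge0,\ g(x)-z\le0\}.$$

By Remark 2.1 this region has the required form. It contains the upward vertical ray from each point $(v,\eta(v))$. By concavity of $g$, it lies in the convex hull of these rays. Hence

$$Q=\operatorname{conv}\{(v,\eta(v))\}+\operatorname{cone}\{(0,1)\},$$

an $n$-dimensional polyhedron.

Each of the $M^r$ tuples gives a bounded face of $Q$. A proper face is the intersection of the facets containing it, so a bounded face lies in a nonvertical facet. Such a facet has at most $n$ vertices. If $n_h$ of them lie over points $v(h,\cdot)$, then the facet accounts for at most $\prod_hn_h\le(n/r)^r$ tuples. The bound follows. □

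**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $m\ge n$ and $p\ge1$ with $N\ge n+4$,*

$$\binom Nn^{cn}\le F_{n-1}(n,m,p)\le\binom Nn^{2n}.$$

**Proof.** Put $\Lambda=\binom Nn$, so that $\Lambda\ge n+1$. We have $\binom{N+1}n=\Lambda\frac{N+1}{N+1-n}\le\Lambda^2$, and Theorem 3.1 gives the upper bound.

Let $n_0$ be a large absolute constant. By Remark 2.1, an $n$-polytope with $N$ facets gives $F_{n-1}\ge N\ge\Lambda^{1/n}$. This proves the lower bound for $n<n_0$, provided $c\le n_0^{-2}$.

For $n\ge n_0$, put

$$r=\lfloor n/4\rfloor\ge n/5,\qquad a=n+1-2r\ge n/2,\qquad s=N-n-3\ge1 .$$

Let $\mu=\min\{a,s\}$, $\nu=\max\{a,s\}$ and $\gamma=\max\{2,\nu/\mu\}$. There is an $a$-polytope $B$ with at most $a+s$ facets and $M\ge\gamma^{\mu/3}$ vertices:

* If $s\le a$, take a product of $s$ simplices whose dimensions are at least $\lfloor a/s\rfloor$ and sum to $a$.
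* If $s>a$, take a product of $\lfloor a/2\rfloor$ polygons with $2+\lfloor s/a\rfloor$ sides each, and multiply by a segment if $a$ is odd.

Since $n\le4a$ and $N-n\le4s$,

$$\Lambda\le\binom{4\mu+4\nu}{4\mu}\le(2e\gamma)^{4\mu}\le\gamma^{16\mu}\le M^{48}.$$

Lemma 4.4 uses at most $N-1$ linear inequalities and one reverse convex constraint, so Remark 2.1 applies. If $n_0$ is large enough, we obtain

$$F_{n-1}\ge(M/5)^r\ge\big(\Lambda^{1/48}/5\big)^r\ge\Lambda^{n/480}. \qquad\square$$

**Corollary 4.1.** *As $N\to\infty$, the largest number of facets of $Q$, over all dimensions and all regions* (1.1) *with $N$ constraints, is $2^{\Theta(N^2)}$. The same holds under the restriction $p=1$.*

**Proof.** In Theorem 3.1 we have $V\le2^N$ and $n<N$, which gives the upper bound. For the lower bound, take $n=\lfloor N/2\rfloor$ and $p=1$ in Theorem 4.2. □

## 5. A disjunctive characterization and numerical illustrations

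Sen and Sherali (1987, Section 4) seek a finite linear disjunction inside the feasible region that has the same closed convex hull. They treat one constraint over the nonnegative orthant. The preceding results give a statement for all regions (1.1), with the optimal order for the number of terms. It presupposes the generators in (3.2), and so is not an algorithm.

**Corollary 5.1.** *Let $S\ne\emptyset$, let $x^h$ and $y^j$ be as in* (3.2), *and let $\xi_i^h$ be a supergradient of $g_i$ at $x^h$. Define*

$$D_h=\{x\in P:g_i(x^h)+\xi_i^h(x-x^h)\le0,\ i=1,\dots,p\}.$$

*Then $D_h\subseteq S$ and*

$$Q=\operatorname{conv}(D_1\cup\dots\cup D_r)+\operatorname{cone}\{y^1,\dots,y^s\},\qquad r+s=O_n(\Phi). \tag{5.1}$$

*For all $n\ge2$, $m\ge n$ and $p\ge1$, some bounded region* (1.1) *requires $\Omega_n(\Phi)$ terms in any such representation by convex subsets of $S$.*

**Proof.** Concavity gives $D_h\subseteq S$. Since $x^h\in D_h$, equation (5.1) follows from (3.2). If $N\ge18n^2$, the region of Theorem 4.1 is finite and its hull has $\Omega_n(\Phi)$ vertices. Each nonempty convex subset of this region is a single point, which proves the lower bound. For smaller $N$, the quantity $\Phi$ is bounded in terms of $n$. □

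The cone in (5.1) cannot be replaced by taking a closure. Consider

$$T=\{x\in R^2_+:1+x_2-x_1^2\le0\},\qquad\operatorname{clconv}(T)=\{x:x_1\ge1,\ x_2\ge0\}.$$

For finitely many nonempty polyhedra in $T$, the recession cone of their closed convex hull is the sum of their recession cones. This sum omits the extreme direction $(0,1)$, because $T$ contains no vertical ray.

The same example shows that Theorem 4.1 of Sen and Sherali (1987) needs an additional hypothesis. The infimum in their (4.8) is zero here and is not attained. Their disjunction then reduces to the single term $x_1-\frac12x_2\ge1$, $x\ge0$, which omits the point $(1,1)$ of the closed hull. Their polyhedrality theorem is unaffected.

In low dimensions, our Theorem 4.1 gives the following exact worst-case orders.

| $n$ | Vertices | Facets | Facets when $p=1$ |
|---|---|---|---|
| 2 | $N$ | $N$ | $m$ |
| 3 | $Np$ | $Np$ | $m$ |
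| 4 | $N^2p$ | $N^4p^2$ | $m^4$ |
| 5 | $N^2p^2$ | $N^4p^4$ | $m^4$ |
| 6 | $N^3p^2$ | $N^9p^6$ | $m^9$ |

For a larger example, apply Lemma 4.4 to the $51$-dimensional cube with $r=25$. The resulting program has $100$ variables, $153$ linear inequalities and one reverse convex constraint. Its hull has at most $2^{154}$ vertices and at least $(2^{51}/4)^{25}=2^{1225}$ facets.

## Conclusion

We have strengthened the polyhedrality theorem for reverse convex programs to an upper bound theorem with matching examples. In each fixed dimension $n\ge2$, every worst-case face number is determined up to a constant factor, for all $m\ge n$ and $p\ge1$. In variable dimension, the logarithm of the worst-case number of facets is determined up to an absolute factor when $m+p\ge n+4$. Any description of a full-dimensional hull in the original variables needs one inequality per facet, so the lower bounds apply to every cutting plane scheme that generates the whole hull. We have not determined the best constants, nor the growth in $n$ when $m+p\le n+3$.
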